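\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,xspace,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\KE}{\textsc{Kidney Exchange}\xspace}
\newcommand{\YES}{\textsc{yes}\xspace}
\newcommand{\NO}{\textsc{no}\xspace}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A Simple Single-Exponential Algorithm for Kidney Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \KE problem asks whether at least $t$ recipients in a directed compatibility graph can be covered by disjoint cycles of length at most $\ell_c$ and chains of length at most $\ell_p$, where every chain begins at an altruistic donor. Maiti and Dey showed that the problem can be decided deterministically in time $\OO^*(2^{\OO(t)})$. We give a short, self-contained proof of their theorem, with running time $\OO^*(16^t)$ for arbitrary $\ell_p$ and $\ell_c$. The new observation is that if solutions exist but all have more than $2t$ vertices, then a coefficient of the characteristic polynomial of the adjacency matrix reveals one. This polynomial-time test replaces the algorithm for long directed cycles on which the original proof relies. Solutions with at most $2t$ vertices are detected by evaluating one polynomial over an exterior algebra. Separately, combining the same test with a data structure of Nederlof gives deterministic time $\OO^*(4^{t+o(t)})$.
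\end{abstract}

\section{Introduction}

A patient who needs a kidney may have a willing donor who is medically incompatible. A kidney exchange program pools such pairs, so that the donor of one pair can give to the recipient of another. The transplants form cycles of pairs, or chains started by \emph{altruistic donors}, who have no recipient of their own. Since the surgeries in a cycle or chain must be coordinated, programs limit the lengths of both. Deciding whether $t$ recipients can be served within these limits is the \KE problem (Definition~\ref{def:ke}), which is $\mathsf{NP}$-complete~\cite{ABS07}.

Maiti and Dey~\cite[Theorem~1]{MD22} proved that the problem can be solved in time $\OO^*(2^{\OO(t)})$. Such an algorithm faces two difficulties. It must keep the cycles and chains disjoint without listing all their vertex sets. It must also cope with instances whose only solution is one cycle much longer than $t$, since a cycle cannot be truncated as a chain can. In this paper we settle each difficulty with a determinant.

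\subsection{Related Work}

The proof of Maiti and Dey has several stages. It looks for a long chain with an algorithm for \textsc{$k$-Path}, and for a cycle of length between $t$ and $\ell_c$ by appeal to Zehavi's algorithm for \textsc{Long Directed Cycle}~\cite{Zeh16}. It then applies color coding~\cite{AYZ95} with $3t$ colors, using one dynamic program to find colorful cycles and chains and another to combine them. Finally, it removes the randomness with splitters.

H\'ebert-Johnson et al.~\cite{HLSS24} encoded solutions in a polynomial, following the algebraic approach of Koutis and Williams~\cite{Kou08,Wil09}. They obtained randomized time $\OO^*(4^t)$ and deterministic time $\OO^*(14.34^t)$. Banik et al.~\cite{BBDS25} gave a short argument using $t$ colors and perfect hash families. Tian and Xiao~\cite{TX26} pointed out that this argument needs about $2t$ colors; even then, longer cycles must be treated separately. Tian and Xiao themselves reached deterministic time $\OO^*(6.855^t)$. They handle long chains and cycles by modifying two algorithms of Fomin et al.~\cite{FLPS16}, and then compress a dynamic program with representative sets.

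We borrow three ideas. The trimming argument that bounds the size of a minimal solution appears in~\cite{MD22} and, with the bound $2t$, in~\cite[Lemmas~3 and~7]{TX26}. The expansion of a determinant into collections of disjoint cycles is classical~\cite{Har62}, and its lowest-order terms have been used to find shortest cycles, for example by Cygan, Gabow, and Sankowski~\cite{CGS12}. The device by which we enforce disjointness is the lifted Vandermonde coding that Brand, Dell, and Husfeldt~\cite{BDH18} introduced for \textsc{$k$-Path}.

\subsection{Contribution}

We prove the theorem of Maiti and Dey in full, with a deterministic algorithm and no restriction on $\ell_p$ or $\ell_c$ [Theorem~\ref{thm:main}]. The algorithm computes two explicit polynomials and inspects their coefficients. Its analysis assumes only textbook linear algebra. It calls no algorithm for long paths or cycles, and it needs no hash families, representative sets, or identity testing.

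The new step is the treatment of long cycles [Lemma~\ref{lem:large}]. Deciding whether some cycle has length between $t$ and $\ell_c$ includes \textsc{Hamiltonian Cycle} as a special case, but we never need to decide this. Any collection of disjoint cycles whose \emph{total} length lies in that range is equally good, and a determinant counts such collections with signs. If no solution is small, then the shortest of these collections are all single cycles, so their signs agree and they cannot cancel.

Our bound of $\OO^*(16^t)$ is weaker than those of~\cite{HLSS24,TX26}. If one is willing to use a recent data structure of Nederlof~\cite{Ned25} as a black box, the same algorithm runs in deterministic time $\OO^*(4^{t+o(t)})$, which improves on~\cite{TX26} [Corollary~\ref{cor:fast}]. The proof of Theorem~\ref{thm:main} does not depend on this.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. The notation $\OO^*(\cdot)$ suppresses factors polynomial in the input size.

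A \emph{compatibility graph} is a directed graph $\GG$ on the vertex set $[n]$, without self-loops, together with a set $\BB\subseteq[n]$ of \emph{altruistic} vertices. An edge $(u,v)$ means that the donor of $u$ can give to the recipient of $v$. Altruistic vertices have no recipient, so no edge enters $\BB$. Paths and cycles are directed and simple, cycles on two vertices are allowed, and length means the number of edges. A \emph{chain} is a path of positive length that starts in $\BB$.

\begin{definition}[\KE]\label{def:ke}
An instance consists of a compatibility graph $(\GG,\BB)$ and nonnegative integers $\ell_p,\ell_c,t$. A \emph{packing} is a collection of pairwise vertex-disjoint chains of length at most $\ell_p$ and cycles of length at most $\ell_c$. A \emph{solution} is a packing that covers at least $t$ non-altruistic vertices. The task is to decide whether a solution exists.
\end{definition}

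The non-altruistic vertices of a packing are the heads of its edges, one per edge. Hence a solution is just a packing with at least $t$ edges. We call a solution \emph{small} if it has at most $2t$ vertices, altruistic ones included. We may assume that $1\le t\le n$ and $\ell_p,\ell_c\le n$. Throughout, $A$ is the $0/1$ adjacency matrix of $\GG$ and $z$ is an indeterminate.

\subsection{Algebraic Terminology}

Let $\Lambda$ be the exterior algebra over $\mathbb{Z}$ on the $4t$ generators $e_1,f_1,\ldots,e_{2t},f_{2t}$. In this ring, the generators anticommute and square to zero, and therefore so do their linear combinations. It has a basis of $2^{4t}=16^t$ monomials, obtained by multiplying each subset of the generators in the order listed. We store an element of $\Lambda$ as its list of integer coefficients in this basis.

\section{Results}

We first deal with instances that have solutions but no small one, and then give the algorithm.

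\subsection{Large Solutions}

\begin{lemma}\label{lem:large}
Write $\det(I-zA)=\sum_m c_mz^m$.
\begin{enumerate}
\item[(a)] If $c_m\ne0$ for some $m$ with $t\le m\le\ell_c$, then there is a solution.
\item[(b)] If there is a solution but no small solution, then $c_m\neq0$ for some $m$ with $t\le m\le\ell_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the determinant over permutations. A fixed point contributes the factor $1$. A permutation cycle of length $i\ge2$ contributes $(-1)^{i-1}(-z)^i=-z^i$ if it is a cycle of $\GG$, and $0$ otherwise. Thus
\begin{equation}\label{eq:det}
c_m=\sum_{\DD}(-1)^{\text{number of cycles in }\DD},
\end{equation}
where $\DD$ ranges over all collections of vertex-disjoint cycles of $\GG$ with $m$ edges in total. If $t\le m\le\ell_c$, then every such $\DD$ is a solution. This proves (a).

For (b), let $m$ be the least number of edges in a solution, and let $\CC$ be any solution with $m$ edges. Suppose that $\CC$ contains a chain. Shortening it by one edge (or discarding it, if it has only one) gives a packing with $m-1$ edges. By minimality $m=t$, so $\CC$ has at most $2t$ vertices. Suppose instead that $\CC$ consists of two or more cycles, and split it into two nonempty packings. By minimality each has fewer than $t$ edges, so $\CC$ has fewer than $2t$ vertices. Both cases are excluded, since $\CC$ is not small.

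So every solution with $m$ edges is a single cycle. In particular $t\le m\le\ell_c$, and the sum~\eqref{eq:det} is nonempty. Every $\DD$ in it is a solution with $m$ edges, hence a single cycle, and contributes $-1$. Therefore $c_m<0$.
\end{proof}

\subsection{The Single-Exponential Algorithm}

To detect small solutions we sum over walks, with weights that vanish when a vertex is repeated. For each vertex $v\in[n]$, define elements of $\Lambda$ by
\[
a_v=\sum_{i=1}^{2t}v^{i-1}e_i,\qquad b_v=\sum_{i=1}^{2t}v^{i-1}f_i,\qquad y_v=a_vb_v .
\]
These weights and the next lemma come from~\cite[Section~3]{BDH18}. We include the proof.

\begin{lemma}\label{lem:weights}
Let $v_1,\ldots,v_r\in[n]$. The product $y_{v_1}\cdots y_{v_r}$ is zero if some vertex is repeated. If $r\le2t$, then the coefficient of $e_1f_1\cdots e_rf_r$ in this product is $\prod_{i<j}(v_j-v_i)^2$.
\end{lemma}

\begin{proof}
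By anticommutativity there is a sign $\varepsilon$, depending only on $r$, such that
\[
y_{v_1}\cdots y_{v_r}=\varepsilon\,(a_{v_1}\cdots a_{v_r})(b_{v_1}\cdots b_{v_r}).
\]
If a vertex $v$ is repeated, then the first bracket vanishes, because its factors anticommute and $a_v^2=0$. Now let $r\le 2t$. The coefficient of $e_1\cdots e_r$ in the first bracket is the Vandermonde determinant
\[
\sum_{\sigma\in S_r}\sgn(\sigma)\prod_{j=1}^r v_j^{\sigma(j)-1}=\prod_{i<j}(v_j-v_i),
\]
and so is the coefficient of $f_1\cdots f_r$ in the second. Finally, the same rearrangement of factors gives $e_1f_1\cdots e_rf_r=\varepsilon\,(e_1\cdots e_r)(f_1\cdots f_r)$.
\end{proof}

\begin{theorem}\label{thm:main}
\KE can be decided deterministically in time $\OO^*(16^t)$.
\end{theorem}

\begin{proof}
Let $Y$ be the diagonal matrix with entries $y_1,\ldots,y_n$, and define $F\in\Lambda[z]$ by
\begin{equation}\label{eq:F}
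F=\sum_{i=2}^{\ell_c}z^i\tr\bigl((YA)^i\bigr)
+\sum_{i=1}^{\ell_p}z^i\sum_{u\in\BB,\;v\in[n]}\bigl((YA)^iY\bigr)_{uv}.
\end{equation}
That is, $F$ has a term $z^iy_{v_1}\cdots y_{v_i}$ for each closed walk $v_1\ldots v_iv_1$ with $2\le i\le\ell_c$, and a term $z^iy_{v_0}\cdots y_{v_i}$ for each walk $v_0\ldots v_i$ with $v_0\in\BB$ and $1\le i\le\ell_p$. The algorithm is as follows.
\begin{enumerate}
\item If $\det(I-zA)$ has a nonzero coefficient in a degree $m$ with $t\le m\le\ell_c$, answer \YES.
\item If $(1+F)^t$ has degree at least $t$ in $z$, answer \YES. Otherwise answer \NO.
\end{enumerate}

\textbf{Correctness:} Expanding $(1+F)^t$, we choose from each factor either $1$ or one of the walks above. Each choice yields a term $z^my_{v_1}\cdots y_{v_r}$, where $m$ is the total length of the chosen walks and $v_1,\ldots,v_r$ lists their vertices.

Suppose that the algorithm answers \YES. If it does so in Step~1, then a solution exists by Lemma~\ref{lem:large}(a). If it does so in Step~2, then some term with $m\ge t$ is nonzero. By Lemma~\ref{lem:weights}, this term repeats no vertex. Its walks are therefore disjoint cycles and chains, and they form a solution.

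Conversely, suppose that a solution exists and Step~1 does not answer \YES. By Lemma~\ref{lem:large}(b), some solution has $m\ge t$ edges and $r\le2t$ vertices. Each of its cycles and chains has at least two vertices, so there are at most $t$ of them, and the solution yields a term of the expansion. Consider the coefficient of $z^me_1f_1\cdots e_rf_r$ in $(1+F)^t$. Since each $y_v$ is homogeneous of degree two in the generators, only terms with exactly $r$ vertices contribute. By Lemma~\ref{lem:weights}, every contribution is a square, and that of our solution is nonzero. So the coefficient is positive, and Step~2 answers \YES.

\textbf{Running time:} Step~1 takes polynomial time: evaluate $n+1$ integer determinants and interpolate. For Step~2, start with $g=1$ and replace $g$ by $g+gF$ a total of $t$ times. To obtain $gF$, multiply the matrix $gI$ on the right by $Y$ and $A$ alternately, and collect entries as in~\eqref{eq:F}. In all, this takes polynomially many additions in $\Lambda[z]$ and multiplications by $z$ or by a single $y_v$. Every intermediate value has degree at most $tn$ in $z$, and $y_v$ has only $4t^2$ terms, so each of these steps costs $\OO^*(16^t)$ integer operations. The integers have polynomially many bits, since every intermediate value is a sum of $n^{\OO(tn)}$ products of $\OO(tn)$ factors $z$ or $y_v$, and the absolute values of the coefficients of $y_v$ sum to $n^{\OO(t)}$.
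\end{proof}

To construct a solution, go through the edges of $\GG$ and delete each one whose removal keeps the answer \YES. The remaining edges form a solution.

\subsection{A Faster Variant}

The exponential cost in Theorem~\ref{thm:main} comes only from the size of $\Lambda$. We can lower it with the following special case of Nederlof's dynamic representative sets.

\begin{lemma}[{\cite[Sections~1.5 and~3]{Ned25}}]\label{lem:ned}
For integers $0<k<n$, there is a deterministic data structure that represents families of subsets of $[n]$ built from $\emptyset$ and $\{\emptyset\}$ by two operations: taking the union of two families, and passing from $\FF$ to $\FF*v=\{X\cup\{v\}:X\in\FF,\ v\notin X\}$. It can report whether a represented family contains a set of size at most $k$. The preprocessing, each operation, and each query take time $\OO^*(2^{k+\OO(\sqrt{k}\log^2k)})$.
\end{lemma}

\begin{corollary}\label{cor:fast}
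\KE can be decided deterministically in time $\OO^*(4^{t+o(t)})$.
\end{corollary}

\begin{proof}
Set $k=2t$, adding isolated vertices if necessary so that $k<n$. Keep Step~1. In Step~2, perform the same computation with a family of sets as the coefficient of each power of $z$: read $0$ as $\emptyset$, $1$ as $\{\emptyset\}$, addition as union, and multiplication by $y_v$ as $\FF\mapsto\FF*v$. The coefficient of $z^m$ in $(1+F)^t$ is then the family of vertex sets of packings with $m$ edges and at most $t$ members. Hence a small solution exists if and only if, for some $m\ge t$, this family contains a set of size at most $k$. We test this with polynomially many operations and queries from Lemma~\ref{lem:ned} and answer accordingly. The answer is correct by Lemma~\ref{lem:large}.
\end{proof}

\section{Conclusion and Open Questions}

We have derived the single-exponential algorithm for \KE from two sums in which nothing cancels. Small solutions contribute squares of Vandermonde determinants. In their absence, each solution with the fewest edges contributes $-1$ to the same coefficient of the characteristic polynomial.

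Thus long cycles cost only polynomial time, and the hard part of the problem lies in solutions with at most $2t$ vertices. Such a solution may need $2t-2$ vertices, as two disjoint cycles of length $t-1$ show. Can one avoid paying for the vertices beyond the target, and solve the problem in time $\OO^*(2^{t+o(t)})$? It would also be interesting to know which other problems that ask for a packing of total size at least $t$ admit an analogue of Lemma~\ref{lem:large}.

\end{document}
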